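# Tracking analysis of adaptive filter with clipping saturation-type nonlinearity: A ceiling on the cancelled power and the half-clipping rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the output of an LMS adaptive filter is clipped at $\pm S$, with $S$ below a critical value. If the unknown system is fixed, the coefficients are known to diverge while the error still converges. We ask what happens in this regime when the unknown system drifts. For white Gaussian input we derive a balance law that holds at every tap length and covers the tapped delay line without the independence assumption. It shows that the steady-state error is discontinuous at zero drift speed. Under an arbitrarily slow zero-mean drift, every fixed step size cancels the power $(4/\pi-1)S^2$, however strong the disturbance is. No tuning of the step size cancels more than $0.4422\cdots S^2$. This constant is sharp, and it is reached only when half of the samples are clipped. Finally, we find a second critical saturation value, equal to the interquartile range of the desired signal. Below it, the best step size is proportional to the drift rate and independent of the noise.

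## I. Introduction

Adaptive filters are used in noise and vibration control largely because the paths they model change with time. The amplifiers and loudspeakers that they drive have limited amplitude. A practical system therefore has to track and saturate at once.

Output saturation has been studied for a fixed unknown system. Costa *et al.* [2] treated an erf-type nonlinearity at small step sizes and found a power threshold. Miyoshi [1] treated clipping at $\pm S$ in the long-filter limit and obtained the critical value $S_C=A\sqrt{\pi/2}$, where $A^2$ is the power of the desired signal. For $S<S_C$, his analysis predicts that the coefficient vector diverges in the direction of the unknown system. The power cancelled by the filter then tends to

$$2\sqrt{2/\pi}\,AS-S^2 \tag{1}$$

for every step size. Judged by the error alone, the divergence is almost harmless when $S$ is small. Leakage [3] and output constraints [4] have been used to prevent it.

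Tracking has been studied mainly for linear outputs. Widrow *et al.* [5] described the trade-off between lag and gradient noise. Yousef and Sayed [6] treated it by energy conservation. Yin and Krishnamurthy [7] allowed the unknown system to switch at a rate comparable to the step size, and Khodadadian [8] recently obtained bounds for drifting affine problems. Bershad [9] analyzed tracking with a saturation in the update, not at the output. In control, it is well known that an integrator followed by a saturation responds late to changes, an effect called windup [10]. We know of no result that gives its steady-state cost for an adaptive filter.

This paper asks how much of (1) survives when the unknown system drifts, however slowly, and how much can be recovered by tuning the step size. We obtain the following answers.

- When the time average of the unknown system is small, the cancelled power lies below an explicit concave function of the fraction of clipped samples. Its maximum is $c_*S^2$, with $c_*=0.44227\cdots$, and occurs at the fraction $1/2$. This holds for every step size with independent input vectors, and for small step sizes with the delay line (Theorem 1).
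- For $S<S_C$, slow zero-mean drift changes (1) into $(4/\pi-1)S^2$ at every fixed step size (Theorem 2). In this range the ceiling $c_*S^2$ holds for the delay line uniformly over all step sizes (Corollary 1).
- The ceiling is attained. The best step size is explicit and proportional to the drift rate up to a second critical value $S_*=1.34898\cdots A$ (Theorem 3 and Corollary 2).

Section II sets up the model, and Sec. III derives the balance law. Section IV gives the theorems, and Sec. V concludes. The longer derivations are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb E$ is expectation, and $x_+=\max(x,0)$. The average over both time and the ensemble is $\langle X_n\rangle_T=T^{-1}\sum_{n=0}^{T-1}\mathbb E X_n$. The variable $z$ is standard Gaussian, with density $\varphi$ and upper quartile $q=0.67449\cdots$.

## II. Model

The unknown system $g_n$, the adaptive filter $w_n$, and the tap input $u_n$ are vectors in $\mathbb R^N$. With $f(x)=\max\{-S,\min\{x,S\}\}$, $S>0$, and a deterministic $w_0$, the system is

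$$
\begin{aligned}
&d_n=g_n^\top u_n,\qquad y_n=w_n^\top u_n,\qquad e_n=d_n-f(y_n)+\xi_n,\\
&w_{n+1}=w_n+\mu e_nu_n .
\end{aligned}\tag{2}
$$

We make three assumptions.

**(A1)** Each $u_n$ has the law $\mathcal N(0,I)$ and is independent of $\{u_k:k<n-D\}$, for a fixed integer $D\ge0$.

**(A2)** The noise $\xi_n$ is i.i.d. and independent of the input. It has mean zero, variance $\sigma_\xi^2$, and a finite fourth moment.

**(A3)** The trajectory $(g_n)$, deterministic or random, is independent of the input and the noise. It satisfies $\|g_n\|\le A$, and $T^{-1}\sum_{n<T}g_n$ converges almost surely to a deterministic vector $\bar g$.

The case $D=0$ is the usual independence assumption. A tapped delay line fed with white Gaussian samples has $D=N-1$. We have scaled the input to unit variance, so the quantities $\rho\sigma_g$ and $\rho^2Q$ of [1] are our $\|g\|$ and $\|w\|^2$. We put

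$$s=S\sqrt{2/\pi},$$

so that $S<S_C$ means $s<A$.

The *cancelled power* and the *clipping fraction* are

$$P_T=\langle 2d_nf(y_n)-f(y_n)^2\rangle_T,\qquad p_T=\langle \mathbf 1\{|y_n|>S\}\rangle_T. \tag{3}$$

The time-averaged mean-square error (MSE) is $\langle e_n^2\rangle_T=\langle\|g_n\|^2\rangle_T+\sigma_\xi^2-P_T$.

Constants denoted by $C$, and those implied by $O(\cdot)$, depend only on $N,D,S,A$, and $\mathbb E\xi_0^4$. They do not depend on $\mu$, $T$, $w_0$, or the trajectory. The symbol $o(1)$ refers to $T\to\infty$.

## III. Analysis

In this section we express $P_T$ through the norm of the coefficient vector alone. For $L\ge0$, let

$$
\begin{aligned}
a(L)&=\Pr(L|z|\le S), & b(L)&=\mathbb E[zf(Lz)]=La(L),\\
F(L)&=\mathbb E f(Lz)^2, & H(L)&=2b(L)^2-F(L).
\end{aligned}\tag{4}
$$

The identity for $b$ is Gaussian integration by parts, and these averages also appear in [1]. As $L$ goes from $0$ to $\infty$, $a$ decreases from $1$ to $0$ and $b$ increases from $0$ to $s$. Differentiation gives $b'(L)=\mathbb E[z^2\mathbf 1\{L|z|\le S\}]$ and $F'=2Lb'$. Hence, for any $\lambda$,

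$$\frac{d}{dL}\big[(2-\lambda)b^2-F\big]=2Lb'\,\big[(2-\lambda)a-1\big]. \tag{5}$$

With $\lambda=0$, this shows that $H$ increases up to $L_*=S/q$, where $a=1/2$, and then decreases to $H(\infty)=2s^2-S^2$.

For $u\sim\mathcal N(0,I)$, rotational symmetry gives

$$h(w):=\mathbb E[f(w^\top u)u]=a(\|w\|)\,w=\nabla\Psi(w),\qquad \Psi(w)=\int_0^{\|w\|}b(L)\,dL. \tag{6}$$

The convex function $\Psi$ is the nonlinear part of the expected matching loss of [11]. Appendix A shows that

$$
\begin{aligned}
&|s-b(L)|+|H(L)-H(\infty)|\le \frac{C}{1+L},\\
&\|h(w')-h(w)\|\le C\min\Big\{1,\frac{\|w'-w\|}{1+\|w\|}\Big\}.
\end{aligned}\tag{7}
$$

It also shows that $H(L)=S^2\mathcal H(1-a(L))$, where

$$\mathcal H(p)=\frac{(1-p)(1-2p)}{t^2}+\frac{2\varphi(t)}{t}-p,\qquad \Pr(|z|>t)=p, \tag{8}$$

and that $\mathcal H$ extends to a continuous, strictly concave function on $[0,1]$. It satisfies $\mathcal H(0)=0$, $\mathcal H(1)=4/\pi-1$, and

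$$c_*:=\max\mathcal H=\mathcal H(1/2)=\frac{2\varphi(q)}{q}-\frac12=0.44227\cdots. \tag{9}$$

To handle the dependence between $w_n$ and $u_n$, we look back $D$ steps, as is standard in stochastic approximation [12]. Put $m=(n-D)_+$ and

$$\tilde w_n=w_m,\qquad \ell_n=\|\tilde w_n\|,\qquad \gamma_n=\frac{\mu}{1+\mu+\ell_n},\qquad \delta_n=f(y_n)-f(\tilde w_n^\top u_n).$$

Let $\mathcal F_m$ be generated by the whole trajectory $(g_k)$ and by $u_k,\xi_k$ with $k<m$. Then $\tilde w_n$ is $\mathcal F_m$-measurable, and $(u_n,\xi_n)$ is independent of $\mathcal F_m$. For every bounded $\mathcal F_m$-measurable vector $v$, therefore,

$$\mathbb E[v^\top e_nu_n]=\mathbb E\big[v^\top(g_n-h(\tilde w_n))\big]-\mathbb E[\delta_n v^\top u_n]. \tag{10}$$

The error $\delta_n$ is small if either the step size is small or the coefficients are large. The second case is what allows arbitrary step sizes.

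**Lemma 1.** *For every $\mathcal F_m$-measurable $X$ with values in $[0,1]$,*

$$\mathbb E\delta_n^2\le C\mu^2,\qquad \mathbb E[X\delta_n^2]\le C\big(\mathbb E[X\gamma_n]\big)^{2/3}. \tag{11}$$

*Moreover,*

$$|p_T-\langle1-a(\ell_n)\rangle_T|\le C\sqrt\mu. \tag{12}$$

*If $D=0$, the left-hand sides of (11) and (12) vanish.*

**Lemma 2.** *With $\varepsilon_T=\min\{\mu,\langle\gamma_n\rangle_T^{1/3}\}$,*

$$P_T=\langle 2g_n^\top h(\tilde w_n)-F(\ell_n)\rangle_T+O(\varepsilon_T), \tag{13}$$

$$\langle g_n^\top h(\tilde w_n)-b(\ell_n)^2\rangle_T=\frac{\mathbb E\Psi(w_T)-\Psi(w_0)}{\mu T}+O(\varepsilon_T). \tag{14}$$

*If $D=0$, the error term is zero in (13) and nonpositive in (14).*

**Lemma 3.** *For every $\mu>0$,*

$$\frac{\mathbb E\|w_T\|}{\mu T}\to(\|\bar g\|-s)_+,\qquad \frac{\mathbb E\Psi(w_T)}{\mu T}\to s(\|\bar g\|-s)_+ . \tag{15}$$

Lemmas 1 and 2 are proved in Appendix B, and Lemma 3 in Appendix C. Substituting (14) and (15) into (13), we obtain the *balance law*

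$$P_T=\langle H(\ell_n)\rangle_T+2s(\|\bar g\|-s)_++O(\varepsilon_T)+o(1). \tag{16}$$

If $D=0$, the term $O(\varepsilon_T)$ is nonpositive. The second term of (16) is the contribution of linear divergence. For a fixed system, it is the source of the term of (1) that is linear in $S$.

## IV. Results and Discussion

### A. Ceiling on the cancelled power

Let $L_\infty$ solve $b(L_\infty)=A$ if $s>A$, and put $L_\infty=\infty$ otherwise. Since $b(L_*)=S/(2q)$, we have $L_*<L_\infty$ exactly when

$$S<S_*:=2qA=1.34898\cdots A .$$

This value is the interquartile range of $\mathcal N(0,A^2)$, and it exceeds $S_C=1.25331\cdots A$. Define

$$P_{\max}=\begin{cases}c_*S^2,& S\le S_*,\\ 2A^2-F(L_\infty),& S>S_*.\end{cases} \tag{17}$$

**Theorem 1.** *If $\|\bar g\|\le s$, then for every $\mu>0$,*

$$\limsup_{T\to\infty}\big[P_T-S^2\mathcal H(p_T)\big]\le\Omega(\mu), \tag{18}$$

$$\limsup_{T\to\infty}P_T\le P_{\max}+C\mu. \tag{19}$$

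*Here $\Omega(\mu)\to0$ as $\mu\to0$, uniformly over trajectories. If $D=0$, both $\Omega(\mu)$ and $C\mu$ can be replaced by zero.*

*Proof.* The second term of (16) vanishes. By Jensen's inequality,

$$\langle H(\ell_n)\rangle_T\le S^2\mathcal H\big(\langle1-a(\ell_n)\rangle_T\big).$$

Now (12) and the uniform continuity of $\mathcal H$ give (18). The bound $H\le c_*S^2$ in (16) gives (19) for $S\le S_*$.

For $S>S_*$, put $\lambda=2-1/a(L_\infty)$, which lies in $(0,1)$. Since $2g^\top h\le A^2+b^2$,

$$2g^\top h-F\le 2(1-\lambda)(g^\top h-b^2)+\lambda A^2+\big[(2-\lambda)b^2-F\big].$$

By (14) and (15), the average of the first term is at most $C\mu+o(1)$, and at most $o(1)$ if $D=0$. By (5), the bracket is largest at $L_\infty$, where $b=A$. Substitution into (13) gives (19). ∎

Theorem 1 places no restriction on the speed or the law of the drift. Since $\mathcal H$ has a unique maximum, (18) shows that a filter can approach $c_*S^2$ only if it clips half of its samples.

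The ceiling is caused by the algorithm. If $\|g_n\|=A$, the choice $w_n=g_n$ cancels at least the amount (1), because $f(d)$ is at least as close to $d$ as $S\,\mathrm{sgn}\,d$ is. That amount grows with $A$, whereas $c_*S^2$ does not.

Reshaping the nonlinearity does not raise the ceiling. The next statement, proved in Appendix F, includes the erf-type saturation of [2].

**Proposition 1.** *Let $D=0$, and replace $f$ by any continuous nondecreasing function with values in $[-S,S]$. If $\mathbb E\|w_T\|=o(T)$, then $\limsup_T P_T\le c_*S^2$.*

### B. Slow drift at a fixed step size when $S<S_C$

Define the mean drift speed by $\Delta=\limsup_T\langle\|g_{n+1}-g_n\|\rangle_T$. Let $\theta_n$ be the angle between $g_n$ and $w_n$, with $\cos\theta_n=0$ if $w_n=0$. In this subsection, constants may also depend on the number $A_0$ below.

**Theorem 2.** *Suppose that $\|g_n\|\ge A_0>s$ for all $n$, and put $\zeta=\Delta(1+\mu)/\mu$. For every $D$ and every $\mu>0$,*

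$$\limsup_{T\to\infty}\Big|P_T-\big(2s\max\{s,\|\bar g\|\}-S^2\big)\Big|\le C\zeta^{1/6}, \tag{20}$$

$$\limsup_{T\to\infty}\Big|\langle\|g_n\|\cos\theta_n\rangle_T-\max\{s,\|\bar g\|\}\Big|\le C\zeta^{1/6}. \tag{21}$$

*Proof.* The coefficients are rarely small: Appendix D shows that, for every $K>0$,

$$\limsup_{T\to\infty}\langle\mathbf 1\{\ell_n\le K\}\rangle_T\le C\Big(\frac{K\Delta}{\mu}+\frac{\mu}{K}\Big). \tag{22}$$

The theorem is trivial for $\zeta\ge1$. For $0<\zeta<1$, take $K=(1+\mu)/\sqrt\zeta$. Then

$$\limsup_{T\to\infty}\Big\langle\frac{1+\mu}{1+\mu+\ell_n}\Big\rangle_T\le C\sqrt\zeta .$$

For $\zeta=0$, the same bound follows by letting $K\to\infty$. The averaged quantity dominates both $\gamma_n$ and $1/(1+\ell_n)$. Hence $\varepsilon_T\le C\zeta^{1/6}+o(1)$, and (7) gives

$$\langle H(\ell_n)\rangle_T=2s^2-S^2+O(\sqrt\zeta)+o(1).$$

Substitution into (16) proves (20).

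In the same way, (14) and (15) give

$$\langle g_n^\top h(\tilde w_n)\rangle_T=s\max\{s,\|\bar g\|\}+O(\zeta^{1/6})+o(1).$$

By (7), $h(\tilde w_n)$ differs from $s\tilde w_n/\ell_n$ by at most $C/(1+\ell_n)$, where we read $0/0$ as $0$. Replacing $g_n$ by $g_{n-D}$ costs $O(\Delta)+o(1)$, and shifting the time index gives (21). ∎

We have not optimized the exponent $1/6$.

Suppose that $\|g_n\|=A$. A fixed system has $\|\bar g\|=A$, and Theorem 2 returns (1) and the alignment $\cos\theta\to1$ found in [1]. If instead $\|\bar g\|\le s$, then as the drift becomes slow,

$$\text{MSE}\to A^2+\sigma_\xi^2-\Big(\frac4\pi-1\Big)S^2,\qquad \langle\cos\theta_n\rangle_T\to\frac{S}{S_C}.$$

Thus the steady state is discontinuous at zero drift speed. The drifting MSE decreases with $S$, so the rise of the MSE just below $S_C$ reported in [1] disappears. The size of the jump depends on how far the system eventually wanders, through $\|\bar g\|$, and not on how slowly it does so.

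A one-tap example illustrates the mechanism. Let $g_n$ alternate between $A$ and $-A$ at long intervals. The coefficient grows at mean rate $\mu(A-s)$ while its sign is correct, and unwinds at rate $\mu(A+s)$ after each switch. It therefore has the wrong sign for a fraction $(A-s)/(2A)$ of the time, whatever the interval and the step size are. A slower drift only gives it more time to wind up.

**Corollary 1.** *Under the assumptions of Theorem 2, if $\|\bar g\|\le s$ and $\Delta\le1$, then for every $D$,*

$$\sup_{\mu>0}\ \limsup_{T\to\infty}P_T\le c_*S^2+C\Delta^{1/7}. \tag{23}$$

*Proof.* For $\mu\le\Delta^{1/7}$, use (19). Otherwise $\zeta\le2\Delta^{6/7}$, and we use (20) with $4/\pi-1<c_*$. ∎

### C. Best step size and the second critical value $S_*$

We now let the step size decrease together with the drift rate. Put $g_n=G(\eta n)$, and assume (A3) with $\bar g=0$ for all small $\eta>0$. Let $\nu$ be a measure on $(0,\infty)$ of mass $A^2$, the spectrum of the drift. Let $\beta\le 2A^2$ satisfy

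$$\mathbb E\Big|G(\tau)^\top G(\tau')-\int\cos\big(\omega(\tau-\tau')\big)\,\nu(d\omega)\Big|\le\beta\quad\text{for all }\tau,\tau'. \tag{24}$$

We use two examples. Both have $\|g_n\|=A$, and $\Delta\to0$ as $\eta\to0$.

- *Rotation.* For $N\ge2$, let $G(\tau)=A(\cos\tau,\sin\tau,0,\dots,0)^\top$. Then $\nu$ is a point mass at $1$, and $\beta=0$.
- *Markov taps.* Let the taps be independent stationary processes on $\{\pm A/\sqrt N\}$ that change sign at rate $1/2$. Then $\nu(d\omega)=2A^2d\omega/(\pi(1+\omega^2))$, and $\beta=A^2/\sqrt N$.

**Theorem 3.** *For each $\kappa>0$, the equation*

$$\int\frac{\nu(d\omega)}{b(L)^2+\omega^2L^2/\kappa^2}=1 \tag{25}$$

*has a unique solution $L_\kappa>0$. The map $\kappa\mapsto L_\kappa$ is an increasing bijection from $(0,\infty)$ onto $(0,L_\infty)$. With $\mu=\kappa\eta$ and any $D$,*

$$\limsup_{\eta\to0}\ \limsup_{T\to\infty}\Big(|P_T-H(L_\kappa)|+|p_T-1+a(L_\kappa)|\Big)\le C'\sqrt\beta, \tag{26}$$

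*where $C'$ depends only on $S$, $A$, and $L_\kappa$.*

The proof is in Appendix E. The limit is exact for the rotation at every $N\ge2$, and for Markov taps as $N\to\infty$. In both cases, varying $\kappa$ moves the filter along the curve $P=S^2\mathcal H(p)$, so (18) becomes an equality. The drift spectrum determines only which step size corresponds to which point of the curve.

**Corollary 2.** *We have $\sup_\kappa H(L_\kappa)=P_{\max}$, so the constant in (19) is sharp for every $S$. If $S<S_*$, the supremum is attained at the unique solution $\kappa_*$ of*

$$\int\frac{\nu(d\omega)}{1+4\omega^2/\kappa_*^2}=\frac{A^2S^2}{S_*^2}, \tag{27}$$

*and $a(L_{\kappa_*})=1/2$. If $S\ge S_*$, then $H(L_\kappa)$ is strictly increasing in $\kappa$, and no finite $\kappa$ attains the supremum.*

*Proof.* The function $H$ increases on $(0,L_*)$ and decreases afterward, while $L_\kappa$ ranges over $(0,L_\infty)$. If $S<S_*$, substitute $L=L_*=2b(L_*)$ and $b(L_*)=AS/S_*$ into (25). Sharpness follows from (26) for the rotation. ∎

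For the two examples, (27) gives

$$\mu_*=\frac{2S}{\sqrt{S_*^2-S^2}}\,\eta\quad\text{(rotation)},\qquad \mu_*=\frac{2S^2}{S_*^2-S^2}\,\eta\quad\text{(Markov taps)}.$$

In the limits just described, these choices are optimal among all step sizes if $S<S_C$ (Corollary 1) or $D=0$ (Theorem 1). In the remaining case they are optimal among step sizes that vanish with $\eta$.

The noise variance does not appear in $\mu_*$, in contrast to the linear theory [5], [6]. Here lag is useful, because it keeps the coefficients from winding up. The right amount of lag is the one that makes the filter clip half of the time.

The table evaluates the limiting MSE formulas for $A=1$ and $\sigma_\xi^2=0$. Switching the filter off gives an MSE of 1.

| $S$ | Fixed system [1] | Slow drift, fixed $\mu$ | Slow drift, best $\mu$ |
|---|---|---|---|
| 0.2 | 0.721 | 0.989 | 0.982 |
| 0.5 | 0.452 | 0.932 | 0.889 |
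| $\sqrt{2/\pi}$ | 0.363 | 0.826 | 0.718 |
| 1.0 | 0.404 | 0.727 | 0.558 |
| 1.2 | 0.525 | 0.607 | 0.363 |

The value $S=\sqrt{2/\pi}$ is the best one below $S_C$ for a fixed system. There, drift lowers the attenuation from 4.4 dB to 0.8 dB, and tuning restores only 1.4 dB. For $1.107A<S<S_C$, on the other hand, $c_*S^2$ exceeds (1). In that range a tuned filter does better on a drifting system than any step size does on a fixed one.

## V. Conclusions

We determined the steady-state cost of windup for the output-clipped LMS filter. Below $S_C$, the part of the cancelled power that is linear in $S$ depends on unending divergence, and an arbitrarily slow zero-mean drift removes it. What remains is $(4/\pi-1)S^2$ at a fixed step size and at most $c_*S^2$ at the best one. The best step size clips half of the samples, and this rule remains available up to the interquartile range of the desired signal.

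Some cases are not covered. We assumed white Gaussian input; for colored input, the term that telescopes in (14) is no longer the one needed in (13). For the delay line with $S\ge S_C$, the ceiling is proved only up to the error $C\mu$. Since $C$ depends on $N$, the slow-drift limit is taken before the long-filter limit.

## Appendix A: Derivation of (7)–(9)

We have

$$0\le s-b(L)=\mathbb E\big[|z|(S-L|z|)_+\big],\qquad 0\le S^2-F(L)\le S^2a(L).$$

Both quantities are bounded and are $O(1/L)$, which gives the first line of (7).

The Jacobian of $h$ is symmetric, with radial eigenvalue $b'(\|w\|)$ and transverse eigenvalue $a(\|w\|)$. Since $b'=a+La'$,

$$0<b'(L)\le a(L)\le\min\{1,s/L\}. \tag{28}$$

If $\|w'-w\|\le\|w\|/2$, integrate (28) along the segment from $w$ to $w'$. Otherwise use $\|h\|\le s$ and the fact that $h$ is 1-Lipschitz. In both cases,

$$\|h(w')-h(w)\|\le\min\{1,4s/\|w\|\}\,\|w'-w\|.$$

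Together with $\|h\|\le s$, this gives the second line of (7).

Put $t=S/L$ and $p=1-a(L)$. Then $b=S(1-p)/t$, $b'=1-p-2t\varphi(t)$, and $F=S^2(p+b'/t^2)$, which give (8). Dividing $H'$ from (5) by $dp/dL=2t^2\varphi(t)/S$ yields

$$\mathcal H'(p)=(1-2p)k(t),\qquad k(t)=\frac{b'(L)}{t^3\varphi(t)}=2\int_0^1x^2e^{t^2(1-x^2)/2}\,dx .$$

The integral shows that $0\le k'\le tk$. The derivative of $(1-2p)k$ with respect to $t$ is $4\varphi k+(1-2p)k'$. It is positive for $t\ge q$. For $t<q$, it is at least $(4\varphi(q)-q)k>0$. Since $p$ decreases with $t$, $\mathcal H$ is strictly concave. Its end values are $H(0)/S^2$ and $H(\infty)/S^2$, and setting $t=q$ gives (9).

## Appendix B: Proofs of Lemmas 1 and 2

Put

$$Y_n=\sum_{k=m}^{n}\big(A\|u_k\|+S+|\xi_k|\big)\|u_k\| .$$

This variable is independent of the trajectory $(g_k)$, and $\mathbb EY_n^4\le C$. We have $\|e_nu_n\|\le Y_n$, and every point of the segment from $w_n$ to $w_{n+1}$ is within $\mu Y_n$ of $\tilde w_n$. Consequently, if $\nabla\Phi$ is $M$-Lipschitz,

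$$\big|\Phi(w_{n+1})-\Phi(w_n)-\mu\nabla\Phi(\tilde w_n)^\top e_nu_n\big|\le M\mu^2Y_n^2. \tag{29}$$

*Proof of Lemma 1.* Write $\tilde y=\tilde w_n^\top u_n$ and $W=Y_n\|u_n\|$. Then $|y_n-\tilde y|\le\mu W$ and $\mathbb EW^2\le C$, which prove the first bound in (11).

Fix $M\ge1$ and put $x=\mu M$. On $\{W\le M\}$,

$$|\delta_n|\le\min\{2S,x\}\,\mathbf 1\{|\tilde y|\le S+x\}.$$

Given $\mathcal F_m$, the variable $\tilde y$ has the law $\mathcal N(0,\ell_n^2)$. Therefore

$$
\begin{aligned}
\mathbb E\big[\delta_n^2\mathbf 1\{W\le M\}\mid\mathcal F_m\big]
&\le\min\{2S,x\}^2\min\Big\{1,\frac{S+x}{\ell_n}\Big\}\\
&\le C\,\frac{x}{1+x}\cdot\frac{1+x}{1+x+\ell_n}\le CM\gamma_n .
\end{aligned}
$$

Chebyshev's inequality for $W$ now gives $\mathbb E[X\delta_n^2]\le CM\,\mathbb E[X\gamma_n]+C/M^2$. Choosing $M=(\mathbb E[X\gamma_n])^{-1/3}$ proves the second bound. If that expectation vanishes, then $X=0$ almost surely.

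For (12), note that $\Pr(|\tilde y|>S\mid\mathcal F_m)=1-a(\ell_n)$. The events $\{|y_n|>S\}$ and $\{|\tilde y|>S\}$ can differ only if $W>\mu^{-1/2}$ or $||\tilde y|-S|\le\sqrt\mu$. The first has probability at most $C\mu$. A centered Gaussian density is at most $1/|y|$ at the point $y$, so the second has probability at most $C\sqrt\mu$ when $\sqrt\mu\le S/2$. Larger $\mu$ are covered by increasing $C$. If $D=0$, then $\tilde y=y_n$. ∎

*Proof of Lemma 2.* Replacing $y_n$ by $\tilde y$ in $2d_nf(y_n)-f(y_n)^2$ changes it by at most $2(|d_n|+S)|\delta_n|$. By the Cauchy–Schwarz inequality, (11), and Jensen's inequality, the average change is $O(\varepsilon_T)$. Conditioning on $\mathcal F_m$ then gives (13).

For (14), start from

$$\Psi(w_{n+1})-\Psi(w_n)=\mu\int_0^1h(w_n+t\mu e_nu_n)^\top e_nu_n\,dt .$$

By (7), the value of $h$ in the integrand differs from $h(\tilde w_n)$ by at most

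$$C\min\Big\{1,\frac{\mu Y_n}{1+\ell_n}\Big\}\le C(1+Y_n)\gamma_n .$$

The resulting error in the integral has expectation at most $C(\mathbb E\gamma_n^2)^{1/2}$. Its time average is $O(\varepsilon_T)$, because $\gamma_n\le\min\{\mu,1\}$. Apply (10) with $v=h(\tilde w_n)$, bound the term containing $\delta_n$ by (11), and sum over $n$. This proves (14).

If $D=0$, then $\delta_n=0$, and convexity gives $\Psi(w_{n+1})-\Psi(w_n)\ge\mu h(w_n)^\top e_nu_n$. This proves the last assertion. ∎

## Appendix C: Proof of Lemma 3

For a deterministic unit vector $v$, the bound $|f|\le S$ gives $\mathbb E[v^\top e_nu_n]\ge \mathbb E[v^\top g_n]-s$. Taking $v$ parallel to $\bar g$ yields

$$\liminf_{T\to\infty}\frac{\mathbb E\|w_T\|}{\mu T}\ge(\|\bar g\|-s)_+ .$$

For the upper bound, fix $\epsilon>0$ and put

$$K=\epsilon T,\qquad V(w)=\sqrt{K^2+\|w\|^2},\qquad v_n=\nabla V(\tilde w_n).$$

The gradient of $V$ is $1/K$-Lipschitz, and $\|v_n\|\le\min\{1,\ell_n/K\}$. By (29) and (10),

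$$\frac{\mathbb EV(w_T)-V(w_0)}{\mu T}\le\langle v_n^\top(\bar g-h(\tilde w_n))\rangle_T+\langle|\delta_nv_n^\top u_n|\rangle_T+\langle v_n^\top(g_n-\bar g)\rangle_T+\frac{C\mu}{K}.$$

We bound the three averages in turn. Since $v_n$ is parallel to $\tilde w_n$, (7) gives

$$v_n^\top(\bar g-h(\tilde w_n))\le\|v_n\|\big(\|\bar g\|-b(\ell_n)\big)\le(\|\bar g\|-s)_++C/K .$$

For the second average, use the Cauchy–Schwarz inequality and (11) with $X=\|v_n\|^2$. Since $X\gamma_n\le\mu/K$, this average is at most $C(\mu/K)^{1/3}$.

For the third, put $Z=\max_{n\le T}\|\sum_{k<n}(g_k-\bar g)\|$. By (A3) and dominated convergence, $\mathbb EZ=o(T)$. We have $\|v_{n+1}-v_n\|\le\mu Y_n/K$, and $Y_n$ is independent of $Z$. Summation by parts therefore bounds the third average by

$$\frac{\mathbb EZ}{T}\Big(1+\frac{C\mu}{\epsilon}\Big)=o(1).$$

Hence $\limsup_T\mathbb E\|w_T\|/(\mu T)\le(\|\bar g\|-s)_++\epsilon/\mu$, and we let $\epsilon\to0$. The second limit in (15) follows because $\Psi(w)/\|w\|\to s$ as $\|w\|\to\infty$. ∎

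## Appendix D: Derivation of (22)

Choose $c\in(0,1)$ with $A_0(1-c^2)>s$. Let $\psi$ be smooth, with $0\le\psi'\le1$, $\psi'=1$ on $[-c/2,c/2]$, and $\psi'=0$ outside $[-c,c]$. Put $\hat g_n=g_n/\|g_n\|$ and

$$V=\sqrt{K^2+\|w\|^2},\qquad \chi=\frac{\hat g_n^\top w}{V},\qquad \Phi_n(w)=\psi(\chi).$$

The functions $\Phi_n$ are uniformly bounded. By scaling, $\nabla\Phi_n$ is $C/K^2$-Lipschitz. Also,

$$|\Phi_{n+1}(w)-\Phi_n(w)|\le\|\hat g_{n+1}-\hat g_n\|\le\frac{2}{A_0}\|g_{n+1}-g_n\|.$$

From $\nabla\chi=(\hat g_n-\chi w/V)/V$, we obtain $\|\nabla\chi\|\le1/V$ and $g_n^\top\nabla\chi=\|g_n\|(1-\chi^2)/V$. With $c_1=(A_0(1-c^2)-s)/2>0$, it follows that

$$g_n^\top\nabla\Phi_n-s\|\nabla\Phi_n\|\ge\frac{2c_1\psi'(\chi)}{V}\ge\frac{c_1}{K}\,\mathbf 1\{\|w\|\le cK/2\}.$$

Let $v=\nabla\Phi_n(\tilde w_n)$. Whatever the dependence between $w_n$ and $u_n$ is,

$$v^\top e_nu_n\ge(d_n+\xi_n)v^\top u_n-S|v^\top u_n|.$$

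Given $\mathcal F_m$, the right-hand side has mean $v^\top g_n-s\|v\|$. Thus (29) gives

$$\mathbb E\big[\Phi_{n+1}(w_{n+1})-\Phi_n(w_n)\big]\ge\frac{c_1\mu}{K}\Pr(\ell_n\le cK/2)-\frac{C\mu^2}{K^2}-C\,\mathbb E\|g_{n+1}-g_n\|.$$

The time average of the left-hand side tends to zero. Replacing $K$ by $2K/c$ gives (22). ∎

## Appendix E: Proof of Theorem 3

The integral in (25) is continuous in $(L,\kappa)$. For fixed $\kappa$, it decreases strictly in $L$ from $\infty$ to $0$. For fixed $L$, it increases strictly in $\kappa$ from $0$ to $A^2/b(L)^2$. These facts prove the assertions about $L_\kappa$.

Write $L=L_\kappa$ and $\alpha=a(L)$, and take $\eta$ so small that $\mu\alpha<1$. Let $\operatorname{LIM}$ stand for $\limsup_{\eta\to0}\limsup_{T\to\infty}$. We compare $w_n$ with the linear filter

$$x_0=0,\qquad x_{n+1}=(1-\mu\alpha)x_n+\mu g_n .$$

It depends only on the trajectory and satisfies $\|x_n\|\le A/\alpha$.

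*Step 1: the norm of $x_n$.* Expand $\|x_n\|^2$ as a double sum and apply (24). In mean absolute value, it differs by at most $\beta/\alpha^2$ from

$$\int\Big|\mu\sum_{j<n}(1-\mu\alpha)^je^{i\omega\eta j}\Big|^2\nu(d\omega).$$

The integrand is at most $\alpha^{-2}$. As $n\to\infty$ and then $\eta\to0$, it tends to $\kappa^2/(\kappa^2\alpha^2+\omega^2)$, whose integral is $L^2$ by (25). Hence

$$\operatorname{LIM}\ \big\langle\,\big|\|x_n\|-L\big|\,\big\rangle_T\le\frac{\beta}{\alpha^2L}. \tag{30}$$

*Step 2: comparison.* Put $U(r)=\sqrt{1+\|r\|^2}$, $r_n=\tilde w_n-x_n$, and $v_n=\nabla U(r_n)$. The increment of $w_n-x_n$ is $\mu(e_nu_n-g_n+\alpha x_n)$. Every point of the corresponding segment is within $\mu(Y_n+2A)$ of $r_n$. Since $\nabla U$ is 1-Lipschitz, (10) and (11) give

$$\mathbb E\big[U(w_{n+1}-x_{n+1})-U(w_n-x_n)\big]\le\mu\,\mathbb E\big[v_n^\top(\alpha x_n-h(\tilde w_n))\big]+C\mu^2 .$$

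Summing over $n$ and using $U\ge0$ and $\|v_n\|\le1$, we obtain

$$\langle v_n^\top(h(\tilde w_n)-h(x_n))\rangle_T\le\langle\|\alpha x_n-h(x_n)\|\rangle_T+C\mu+o(1). \tag{31}$$

On the right-hand side, $b$ is 1-Lipschitz and $b(L)=\alpha L$, so

$$\|\alpha x-h(x)\|=\big|\alpha\|x\|-b(\|x\|)\big|\le2\big|\|x\|-L\big| .$$

On the left-hand side, use (28) and the fact that $b'$ is decreasing. The Jacobian of $h$ is positive definite everywhere, and it is at least $c_2I$, with $c_2=b'(1+A/\alpha)$, within unit distance of $x_n$. Integration along the segment from $x_n$ to $\tilde w_n$ gives

$$v_n^\top(h(\tilde w_n)-h(x_n))\ge c_2\,\frac{\|r_n\|\min\{1,\|r_n\|\}}{U(r_n)}\ge\frac{c_2}{\sqrt2}\min\{1,\|r_n\|\}^2 .$$

By (30), (31), and the Cauchy–Schwarz inequality,

$$\operatorname{LIM}\ \langle\min\{1,|\ell_n-L|\}\rangle_T\le C'\sqrt\beta .$$

The functions $H$ and $a$ are bounded and Lipschitz, with constants depending only on $S$. Since $\bar g=0$ and $\varepsilon_T\le\mu\to0$, (16) and (12) now give (26). ∎

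## Appendix F: Proof of Proposition 1

For the new nonlinearity $f$, the field $h(w)=\mathbb E[f(w^\top u)u]$ is the gradient of the convex function $\Psi(w)=\mathbb E\int_0^{w^\top u}f(x)\,dx$, and $|\Psi(w)|\le s\|w\|$. The argument for $D=0$ in Lemma 2 therefore gives

$$\limsup_{T\to\infty} P_T\le\sup_{L\ge0}\big(2B^2-\mathbb EX^2\big),\qquad X=f(Lz),\quad B=\mathbb E[zX]\ge0 .$$

Over $|X|\le S$, the expression $4BzX-X^2$ is maximized pointwise by clipping $2Bz$ at $\pm S$. With $b$, $F$, and $H$ still denoting the functions (4) for clipping,

$$2B^2-\mathbb EX^2=\mathbb E[4BzX-X^2]-2B^2\le4B\,b(2B)-F(2B)-2B^2\le H(2B)\le c_*S^2 .\qquad∎$$
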